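\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Vmf}{V^{\mathrm{mf}}}
\newcommand{\Vom}{V^{\mathrm{om}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{E-backtesting against a strategic bank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

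\begin{abstract}
Model-free backtests of the Expected Shortfall (ES) are commonly thought to pay for their generality with power. We study a privately informed bank that understates its risk while trying to leave little evidence. Understatement is measured on the logarithmic scale, evidence is measured by expected log e-values, and losses are floored at a non-negative constant. We show that an explicit bet, which uses only the current ES and Value-at-Risk (VaR) forecasts, holds the bank to exactly the same payoff as an omniscient regulator who knows the true model, sees the private information, and receives the bank's complete model. The identity holds at every finite horizon, for every loss process with finite positive conditional ES, whenever a unit of understatement is worth less to the bank than a unit of evidence. If the bank responds optimally, the model-free e-process is the likelihood ratio of the truth to a model that justifies the reports. Among monotone, cash-additive and Wasserstein-continuous risk measures of losses bounded away from zero, backtests based on forecasts and losses can come arbitrarily close to the omniscient regulator if and only if the risk measure is concave in mixtures. For VaR they cannot. If understatement is instead measured in money and ES is bounded, the best efficiency at level $p\ge1/2$ tends to $p$ as evidence becomes expensive.
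\end{abstract}

\section{Introduction}\label{sec:intro}

A bank's capital for market risk is computed from its own forecasts of the Expected Shortfall (ES), and a backtest is meant to keep these forecasts honest. The two parties are unequally placed. The bank knows its positions, gains from a low forecast, and can adapt its reports to the test; see \citet{BPZ17} for evidence of strategic under-reporting. The regulator sees reports and realized losses, and has no reliable model for either.

\citet{WWZ26} constructed a backtest that is valid in this situation. The bank reports forecasts $r_t$ of ES and $z_t$ of the Value-at-Risk (VaR) at level $p$ for the loss $L_t$. The regulator multiplies her wealth by
\begin{equation}\label{eq:wwz}
1-\lambda_t+\lambda_t\, e_p^{\ES}(L_t,r_t,z_t),\qquad\text{where}\quad e_p^{\ES}(x,r,z)=\frac{(x-z)_+}{(1-p)(r-z)},
\end{equation}
and rejects when it reaches $1/\alpha$. Every predictable betting process $(\lambda_t)$ in $[0,1]$ controls the type-I error. Power is less well understood, and their paper raises three issues. Their betting processes are shown to be optimal under iid assumptions, and optimality under practical assumptions is left as an open task. The bank may game the test by mixing high and low reports. Finally, a model-free test may be weaker than a model-based one, which they regard as the main limitation of the method.

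These issues have a common answer once the bank is treated as an opponent. We measure understatement by the expected sum of the log ratios of true to reported ES, and evidence by the expected log e-value. The bank's payoff is $\lambda$ times its understatement minus the evidence against it, where $\lambda\in(0,1)$. We show that the optimal betting process is
\begin{equation}\label{eq:bet}
\lambda_t=\lambda\left(1-\frac{z_t}{r_t}\right),
\end{equation}
whatever the loss process is. Our benchmark is the omniscient regulator in Table \ref{tab:reg}. She demands a complete probability model from the bank, and may use any test that is valid under this model. Against a strategic bank, she does no better than a regulator who announces \eqref{eq:bet} in advance.

\begin{table}[t]
\centering\small
\caption{Comparison of regulators}\label{tab:reg}
\vspace{.1in}
\begin{tabular}{lccl}
\toprule
Regulator & Knows the true law & Sees private information & Receives\\
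\midrule
Model-free & no & no & ES and VaR forecasts\\
Model-based & no & no & distributional forecasts\\
Growth-optimal oracle & yes & yes & ES and VaR forecasts\\
Omniscient & yes & yes & a complete model\\
\bottomrule
\end{tabular}
\end{table}

The paper makes four contributions. Throughout, ES is computed from losses floored at a constant $c\ge0$, which changes nothing when VaR is at least $c$.

First, the model-free and the omniscient regulator hold the bank to the same payoff (Theorem \ref{th:main}). This is an exact identity at each finite horizon, with no assumption on dependence or stationarity. It holds for every risk measure that is the minimum of a non-negative expected loss, provided that the conditional risk is finite and positive. Against a best-responding bank, the model-free e-process is an exact likelihood ratio.

Second, the regulator need not know the bank's objective. A mixture over $\lambda$ attains the omniscient trade-off between understatement and evidence up to $\log(2\sqrt{T+1})$, wherever this trade-off has slope at most one (Theorem \ref{th:frontier}). For ES with a positive floor, and stationary ergodic conditional laws with integrable log ES, it also attains the optimal first-order detection time at the understatement rates of best-responding banks (Theorem \ref{th:time}).

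Third, we characterize the risk measures for which ignorance of the model costs nothing (Theorem \ref{th:char}). Under monotonicity, cash additivity and Wasserstein continuity, and for losses bounded away from zero, they are exactly those that are concave in mixtures. For the others, and for VaR, there are loss processes on which a bank understates at a linear rate and leaves no evidence.

Fourth, we measure understatement in money. For bounded ES and $p\ge1/2$, the best efficiency relative to the omniscient regulator then tends to $p$ as evidence becomes expensive (Theorem \ref{th:money}). At the regulatory level $p=0.975$, the limiting loss is $2.5\%$.

These are guarantees against the worst bank. Against a bank that errs carelessly, knowledge of the model can still be valuable. Lemma \ref{lem:one} and Theorem \ref{th:main} are proved in the main text, and the other results in the e-companion.

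\subsection{Related literature}

The statistic $z+(x-z)_+/(1-p)$ comes from \citet{RU02} and underlies the ridge backtest of \citet{AS17}. The e-statistics that we use are not new. For ES they belong to the family characterized in \citet[Theorem 5]{WWZ26}. For Bayes pairs in the sense of \citet{EMWW21}, they are a case of \citet[Lemma 3.7]{OD26}. \citet{WY26} remove the VaR forecast under iid or AR-GARCH structure. Model-based backtests of ES include those of \citet{DE17} and \citet{HD23}.

For a known alternative, the growth-optimal e-variable is a likelihood ratio against a reverse information projection \citep{Kelly56,GHK24,LRR25}. For constraints on a mean, the dual formula and the relation between the optimal bet and the derivative of the minimal divergence are due to \citet{HT10}; see \citet{AKJ21} for ES. In these results the report is fixed, and the optimal bet depends on the alternative. It can be learned from iid data by the universal portfolio of \citet{CO96}, as in \citet{OJ24} and \citet{WSJ25}. Our result reverses the roles: the bet is fixed, and the bank's own optimization makes it growth-optimal for every alternative. The one-day calculation is related to the duality for exponentially concave functions of \citet{PW18}. \citet{WR26} use a game in which a seller minimizes an e-statistic to define point estimators.

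\citet{FV98} and \citet{Sandroni03} ask whether an uninformed forecaster can pass a test. Our forecaster is informed and wants to distort. \citet{CL06} study strategic VaR reporting in a parametric model under a given penalty rule. The pooling argument in the negative part of Theorem \ref{th:char} is familiar from information design \citep{KG11}.

\section{The optimal bet: An illustrative example}\label{sec:example}

Consider a single day, and suppose that the risk measure is the mean of a loss $Y\ge0$. The game has three steps.
\begin{enumerate}[(i)]
\item The regulator announces that a report $r$ will be tested with the e-value $e_r=1-\lambda+\lambda Y/r$.
\item The bank, which knows the law of $Y$, chooses $r$ to minimize $\lambda\log r+\E[\log e_r]$.
\item The loss is observed.
\end{enumerate}
Let $Y$ be Bernoulli with mean $\pi\in(\lambda,1)$. The bank then reports $r=(\pi-\lambda)/(1-\lambda)$. With this report, $e_r$ equals $\pi/r$ if $Y=1$ and $(1-\pi)/(1-r)$ if $Y=0$. The regulator has thus computed the likelihood ratio of the truth to the report without knowing $\pi$.

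The same happens for general distributions. We write $\KL(F\|G)$ for the Kullback--Leibler divergence.

\begin{lemma}\label{lem:one}
Let $\lambda\in(0,1)$, let $F$ be a distribution, and let $Y\ge0$ be a measurable function with $F(Y>0)>\lambda$ and $\int\log(1+Y)\dd F<\infty$. Put $e_r=1-\lambda+\lambda Y/r$. The function
$$r\mapsto\lambda\log r+\int\log e_r\dd F,\qquad r>0,$$
has a unique minimizer $r^*$, which is the unique solution of $\int e_r^{-1}\dd F=1$. The distribution $G$ given by $\mathrm dG=\mathrm dF/e_{r^*}$ satisfies
$$\int Y\dd G=r^*\qquad\text{and}\qquad\KL(F\|G)=\int\log e_{r^*}\dd F.$$
\end{lemma}

\begin{proof}
The function $m(r)=\int e_r^{-1}\dd F$ is continuous and strictly increasing. Its limits at $0$ and $\infty$ are $F(Y=0)/(1-\lambda)<1$ and $1/(1-\lambda)>1$. Moreover,
\begin{equation}\label{eq:deriv}
r\frac{\partial}{\partial r}\left(\lambda\log r+\log e_r\right)=(1-\lambda)\left(\frac1{e_r}-1\right),
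\end{equation}
which is bounded. Hence the derivative of the objective has the sign of $m(r)-1$. The identity $\int e_{r^*}\dd G=1$ gives $\int Y\dd G=r^*$, and the last formula holds because $\mathrm dF/\mathrm dG=e_{r^*}$.
\end{proof}

The derivative of $\int\log e_r\dd F$ in $\lambda$ is $(1-m(r))/\lambda$. Therefore the bank's first-order condition in $r$ and the regulator's first-order condition in $\lambda$ are the same equation. The rest of the paper develops this observation.

\section{Risk measures and two regulators}\label{sec:setting}

\subsection{Risk measures}

Let $\M$ be a set of distributions on $\R$ such that $G\in\M$ whenever $G$ has a bounded density with respect to some $F\in\M$. An example is the set $\M_1$ of distributions with finite mean. A risk measure is a measurable map $\rho:\M\to[0,\infty)$. We also apply $\rho$ to random variables, and we write $q=1-p$ and $[T]=\{1,\dots,T\}$.

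\begin{definition}\label{def:bayes}
A risk measure $\rho$ is a \emph{non-negative Bayes risk} if there are a measurable space $\Z$ and measurable maps $S:\R\times\Z\to[0,\infty)$ and $\phi:\M\to\Z$ such that
\begin{equation}\label{eq:bayes}
\rho(F)=\int S(x,\phi(F))\dd F(x)\le\int S(x,z)\dd F(x),\qquad F\in\M,\ z\in\Z.
\end{equation}
\end{definition}

\begin{example}[ES with floor $c$]\label{ex:es}
Let $p\in(0,1)$, $c\ge0$, $\M=\M_1$, $\Z=[c,\infty)$ and
$$S(x,z)=z+(x-z)_+/q.$$
The formula of \citet{RU02}, applied to $L\vee c$, gives \eqref{eq:bayes} with $\rho(L)=\ES_p(L\vee c)$ and $\phi(L)=\VaR_p(L)\vee c$. This is the usual pair of ES and VaR if $\VaR_p(L)\ge c$. We will use that $S(x,z)\ge x\vee z$ and $\rho(L)\ge\E[L\vee c]$.
\end{example}

\begin{example}
The variance is a non-negative Bayes risk, with $S(x,z)=(x-z)^2$. So are the expectation of a non-negative loss function and every convex combination of finitely many risk measures from Example \ref{ex:es}.
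\end{example}

\subsection{The model-free and the omniscient regulator}

A \emph{loss process} consists of a filtered probability space $(\Omega,(\F_t)_{t\ge0},P)$ and adapted losses $(L_t)_{t\ge1}$. The filtration contains everything that the bank knows. Let $F_t$ be the conditional distribution of $L_t$ given $\F_{t-1}$. We assume only that $F_t\in\M$ and $\rho_t:=\rho(F_t)>0$. Expectations are under $P$ unless indicated.

A \emph{capital process} is a positive predictable process $r$ for which each $u_t=\log(\rho_t/r_t)$ is integrable. Its realized and expected \emph{understatement} are
$$U_T(r)=\sum_{t=1}^Tu_t\qquad\text{and}\qquad D_T(r)=\E[U_T(r)].$$
Thus $\exp(U_T/T)$ is the geometric mean of the multipliers needed to correct the reports.

\begin{definition}
Let $\rho$ be a non-negative Bayes risk. A \emph{reporting strategy} $(r,z)$ consists of a capital process $r$ and a predictable $\Z$-valued process $z$. The \emph{model-free regulator} uses
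\begin{equation}\label{eq:M}
M^\lambda_T(r,z)=\prod_{t=1}^Te_t,\qquad e_t=1-\lambda+\lambda\frac{S(L_t,z_t)}{r_t}.
\end{equation}
\end{definition}

Under the null hypothesis that $r_t\ge\rho_t$ and $z_t=\phi(F_t)$ for all $t$, the process $M^\lambda$ is a non-negative supermartingale. Rejecting when it reaches $1/\alpha$ is therefore valid at level $\alpha$. For ES and $z_t<r_t$, the factor $e_t$ is exactly \eqref{eq:wwz} with the bet \eqref{eq:bet}.

\begin{definition}
Let $\rho$ be any risk measure. A \emph{disclosure strategy} $(Q,r)$ consists of a probability measure $Q$ on $\F_T$ with $P\ll Q$ and a capital process $r$ that is justified by $Q$. This means that the conditional distributions $G_t$ of $L_t$ given $\F_{t-1}$ under $Q$ lie in $\M$ and satisfy $\rho(G_t)\le r_t$, $Q$-almost surely, for $t\in[T]$. The \emph{omniscient regulator} knows $P$ and $Q$, and chooses any $\F_T$-measurable $E\ge0$ with $\E^Q[E]\le1$.
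\end{definition}

Let $\KL_T(P\|Q)$ be the divergence on $\F_T$. By Jensen's inequality, every such $E$ satisfies
\begin{equation}\label{eq:gibbs}
\E[\log E]\le\KL_T(P\|Q),
\end{equation}
with equality for $E=\mathrm dP/\mathrm dQ$. So $\KL_T(P\|Q)$ is the evidence obtained by the omniscient regulator.

We will build models one day at a time. Let $g_t(\omega,x)>0$ be bounded and $\F_{t-1}\otimes\mathcal B(\R)$-measurable, with $\int g_t\dd F_t=1$. The products of the $g_t(L_t)$ form a martingale. By Bayes' rule, they define a model with
\begin{equation}\label{eq:paste}
\frac{\mathrm dQ}{\mathrm dP}=\prod_{t=1}^Tg_t(L_t),\qquad\mathrm dG_t=g_t\dd F_t,\qquad\KL_T(P\|Q)=\sum_{t=1}^T\E[\KL(F_t\|G_t)].
\end{equation}

\section{E-backtesting a strategic bank}\label{sec:main}

\subsection{General risk measures}

The bank's optimal payoffs against the two regulators are
\begin{align*}
\Vmf_T(\lambda)&=\sup_{(r,z)}\left\{\lambda D_T(r)-\E[\log M_T^\lambda(r,z)]\right\},\\
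\Vom_T(\lambda)&=\sup_{(Q,r)}\left\{\lambda D_T(r)-\KL_T(P\|Q)\right\}.
\end{align*}
The expectation is well defined because $e_t\ge1-\lambda$. Truthful reporting shows that both values lie in $[0,\infty]$. A \emph{best response} is a reporting strategy that attains the first supremum.

\begin{theorem}\label{th:main}
Let $\rho$ be a non-negative Bayes risk. For every loss process, every finite $T$ and every $\lambda\in(0,1)$, the following statements hold.
\begin{enumerate}[(i)]
\item $\Vmf_T(\lambda)=\Vom_T(\lambda)$.
\item For every best response $(r,z)$ there is a probability measure $Q$ on $\F_T$, equivalent to $P$, such that for all $t\in[T]$, almost surely,
$$M_t^\lambda(r,z)=\frac{\mathrm dP}{\mathrm dQ}\bigg|_{\F_t}\qquad\text{and}\qquad r_t=\rho(G_t)=\int S(x,z_t)\dd G_t(x).$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(Q,r)$ be a disclosure strategy and put $z_t=\phi(G_t)$. Then $M^\lambda(r,z)$ is a $Q$-supermartingale, and \eqref{eq:gibbs} gives $\E[\log M_T^\lambda]\le\KL_T(P\|Q)$. Hence $\Vmf_T\ge\Vom_T$.

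Conversely, let $(r,z)$ be a reporting strategy. We may assume that each $\log e_t$ is integrable, since the payoff is $-\infty$ otherwise. Fix $\varepsilon>0$. For almost every $\omega$, Lemma \ref{lem:one} applies to $F_t$ and the positive function
$$Y_t(x)=S(x,z_t)+\varepsilon r_t.$$
Let $r'_t$ and $G_t$ be the minimizer and the distribution that it provides. The process $r'$ is predictable, because $r_t'\le s$ if and only if $\int(1-\lambda+\lambda Y_t/s)^{-1}\dd F_t\ge1$. The density of $G_t$ is at most $1/(1-\lambda)$, so $G_t\in\M$ and \eqref{eq:paste} defines a model $Q$. By \eqref{eq:bayes},
$$\rho(G_t)\le\int S(x,z_t)\dd G_t(x)=r'_t-\varepsilon r_t.$$
Comparing the minimizer $r_t'$ with $r_t$ gives
\begin{equation}\label{eq:step}
\lambda\log\frac{r'_t}{r_t}+\KL(F_t\|G_t)\le\E[\log(e_t+\lambda\varepsilon)\mid\F_{t-1}]\le\E[\log e_t\mid\F_{t-1}]+\frac{\lambda\varepsilon}{1-\lambda}.
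\end{equation}
Together with $r'_t\ge\varepsilon r_t$, this shows that $\log(r_t'/r_t)$ is integrable. Thus $(Q,r')$ is a disclosure strategy. Summing the expectations of \eqref{eq:step} yields
$$\lambda D_T(r')-\KL_T(P\|Q)\ge\lambda D_T(r)-\E[\log M^\lambda_T(r,z)]-\frac{T\lambda\varepsilon}{1-\lambda}.$$
Letting $\varepsilon\downarrow0$ proves $\Vom_T\ge\Vmf_T$.

(ii) The payoff of a best response is finite. Fix $t$ and $A\in\F_{t-1}$, and multiply $r_t$ by $\exp(s)$ on $A$. By \eqref{eq:deriv} and bounded convergence, the derivative of the payoff at $s=0$ is $(1-\lambda)\E[(1-1/e_t)\mathbf 1_A]$. It must vanish, so $\E[1/e_t\mid\F_{t-1}]=1$. Define $Q$ by \eqref{eq:paste} with $g_t(L_t)=1/e_t$. Then $M^\lambda$ is the likelihood ratio process. Also $\E^Q[e_t\mid\F_{t-1}]=1$, which says that $\int S(x,z_t)\dd G_t(x)=r_t$. In particular, $\rho(G_t)\le r_t$.

The disclosure strategy $(Q,r)$ has payoff $\Vmf_T(\lambda)$. If $\rho(G_t)<r_t$ with positive probability, then replacing $r_t$ by $\rho(G_t)\vee(r_t/2)$ gives a strictly larger payoff. This contradicts (i).
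\end{proof}

In $\Vmf_T$ the regulator moves first and knows nothing about $P$. In $\Vom_T$ she moves second and knows everything. Theorem \ref{th:main} is thus a minimax theorem in which one strategy of the regulator is optimal for all loss processes at once.

\begin{remark}
Part (ii) goes beyond expected log e-values. By the Neyman--Pearson lemma, against a best response, the test that rejects when $M_T^\lambda\ge1/\alpha$ is most powerful among all $\F_T$-measurable tests of the same size under $Q$. This size is at most $\alpha$, and its exact value is unknown to the model-free regulator.
\end{remark}

\begin{remark}
The bank may disclose any model. A regulator who accepts only a parametric family, say Gaussian GARCH models, can obtain more evidence. She then has no type-I guarantee for an honest bank whose losses lie outside that family.
\end{remark}

\subsection{Expected Shortfall}

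For ES with a positive floor, the bank can optimize day by day. Define
\begin{equation}\label{eq:f}
f(r,z;F)=\lambda\log r+\int\log\left(1-\lambda+\lambda\frac{z+(x-z)_+/q}{r}\right)\mathrm dF(x).
\end{equation}

\begin{proposition}\label{prop:exist}
Let $\rho$ be ES with floor $c>0$, and let $\lambda\in(0,1)$. There is a measurable map $F\mapsto(r^*(F),z^*(F))$ on $\M_1$ that minimizes $f(\cdot,\cdot;F)$ over $r>0$ and $z\ge c$. It satisfies $c\le z^*(F)\le r^*(F)\le\rho(F)$. If $\E[\log\rho_t]<\infty$ for all $t$, then $(r_t^*,z_t^*)=(r^*(F_t),z^*(F_t))$ is a best response at every horizon.
\end{proposition}

We call this strategy the \emph{equilibrium bank}. Divided by $\lambda$, the score in \eqref{eq:f} converges pointwise to $\log r+S(x,z)/r-1$ as $\lambda\downarrow0$. This is the logarithmic member of the family of consistent scores of \citet{FZ16}, used for comparative backtests by \citet{NZ17}.

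\section{Choosing the betting process}\label{sec:betting}

\subsection{A backtest without tuning parameters}

The regulator does not know how the bank weighs capital against evidence. She can use the mixture
\begin{equation}\label{eq:mix}
\overline M_T=\int_0^1M_T^\lambda\,\frac{\mathrm d\lambda}{\pi\sqrt{\lambda(1-\lambda)}},
\end{equation}
which is again a non-negative supermartingale under the null hypothesis. It is the universal portfolio for two assets with returns $1$ and $S(L_t,z_t)/r_t$. By \citet{CO96}, for every data sequence,
\begin{equation}\label{eq:cover}
\log\overline M_T\ge\max_{\lambda\in[0,1]}\log M_T^\lambda-\log(2\sqrt{T+1}).
\end{equation}

To state the benchmark, we let the bank draw its disclosure strategy from a finite lottery with weights $w_i$, and define
$$K_T(d)=\inf\Big\{\sum_iw_i\KL_T(P\|Q^i):\ \sum_iw_iD_T(r^i)\ge d\Big\},\qquad d\in\R.$$
This function is convex and increasing, and it vanishes for $d\le0$. It is the largest amount of evidence that the omniscient regulator can guarantee against understatement $d$.

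\begin{theorem}\label{th:frontier}
Let $\rho$ be a non-negative Bayes risk. For every loss process, finite $T$ and reporting strategy $(r,z)$ such that $K_T$ has a subgradient in $[0,1]$ at $D_T(r)$,
$$\E[\log\overline M_T(r,z)]\ge K_T(D_T(r))-\log(2\sqrt{T+1}).$$
If $\rho$ is ES with floor $0$ and $P(L_1\le0)>0$, the subgradient condition holds for every reporting strategy.
\end{theorem}

Theorem \ref{th:frontier} assumes nothing about the bank's motives. It covers banks that alternate between high and low reports, misreport VaR, or react to the current value of $\overline M$.

\subsection{Sample paths and detection times}

Write $U_t^*$ and $M^*_t$ for the understatement and the process \eqref{eq:M} of the equilibrium bank. By Theorem \ref{th:main}, the measure $Q^*_t$ on $\F_t$ with $\mathrm dQ_t^*=\mathrm dP/M_t^*$ justifies its reports. Thus $M^*$ is the likelihood ratio that the omniscient regulator would use against this bank.

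\begin{theorem}\label{th:time}
Let $\rho$ be ES with floor $c>0$, let $\lambda\in(0,1)$, and suppose that $\E[\log\rho_t]<\infty$ for all $t$.
\begin{enumerate}[(i)]
\item If $\sum_tt^{-2}(\log\rho_t)^2<\infty$ almost surely, then every reporting strategy satisfies, almost surely,
$$\log\overline M_t(r,z)\ge\log M_t^*+\lambda\left(U_t(r)-U_t^*\right)-o(t).$$
\item Suppose that $(F_t)$ is stationary and ergodic and that $P(L_1>\rho_1)>0$. Then $U_t^*/t\to\delta$ and $(\log M_t^*)/t\to k$ almost surely, for constants $\delta,k\in(0,\infty)$. Moreover:
\begin{enumerate}[(a)]
\item For every reporting strategy, $\tau_\alpha=\inf\{t:\overline M_t\ge1/\alpha\}$ satisfies
$$\limsup_{\alpha\downarrow0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac1k\quad\text{almost surely on }\Big\{\liminf_{t\to\infty}U_t(r)/t\ge\delta\Big\}.$$
\item If $(\sigma_\alpha)$ are any stopping times with $Q^*_t(\sigma_\alpha\le t)\le\alpha$ for all $t$, then for each $\varepsilon\in(0,1)$,
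$$\lim_{\alpha\downarrow0}P\left(\frac{\sigma_\alpha}{\log(1/\alpha)}\le\frac{1-\varepsilon}k\right)=0.$$
\end{enumerate}
\end{enumerate}
\end{theorem}

In the setting of (ii), the model-free test detects every bank that understates at rate $\delta$ within about $\log(1/\alpha)/k$ days. The omniscient regulator needs that long for the equilibrium bank.

\subsection{Comparison with other betting processes}

Among bets that are functions of the current reports, only \eqref{eq:bet} matches the omniscient regulator.

\begin{proposition}\label{prop:unique}
Let $\rho$ be ES with floor $c\ge0$, let $\lambda\in(0,1)$, and let $h(r,z)\in[0,1]$ for $c\le z<r$. Suppose that for every one-day loss process with trivial $\F_0$ and a two-point law $F$, and all $c\le z<r$,
$$\lambda\log\frac{\rho(F)}r-\int\log\left(1-h(r,z)+h(r,z)e_p^{\ES}(x,r,z)\right)\mathrm dF(x)\le\Vom_1(\lambda).$$
Then $h(r,z)=\lambda(1-z/r)$ whenever $z>0$.
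\end{proposition}

\citet{WWZ26} propose three data-driven methods. GREE maximizes the average log return over past e-statistics. GREL does so over past losses evaluated at the current reports. GREM averages the two resulting e-processes. All three can be defeated at once.

\begin{example}\label{ex:gree}
Take $p=0.975$ and $c\le1$. Let $L_t=1001$ when $t$ is a multiple of $400$, and $L_t=1$ otherwise, so that $\rho_t=L_t$. The bank always reports $z_t=1$. It reports $r_t=101$ on the days with a large loss and $r_t=1.001$ on the other days. In each cycle it holds less than $36\%$ of the required capital.

On ordinary days $e_p^{\ES}=0$, so no bet wins. On day $400j$ it equals $400$. On that day, however, the empirical mean used by GREE and by GREL is $400(j-1)/(400j-1)<1$, and both bet zero. Hence the GREE, GREL and GREM e-processes never exceed $1$. In contrast, each cycle multiplies $M^{1/2}$ by
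$$\left(\frac12+\frac1{2.002}\right)^{399}\left(\frac12+\frac{40001}{202}\right)>150.$$
\end{example}

The bank in Example \ref{ex:gree} produces zeros of $e_p^{\ES}$ at almost no cost in capital. The factor $1-z_t/r_t$ in \eqref{eq:bet} gives these days the small weight that they deserve.

\section{Characterizing the risk measures}\label{sec:char}

We now ask for which risk measures the omniscient regulator can be matched. To make the negative results strong, we let the test use full distributional forecasts.

\begin{definition}
A \emph{blind backtest} is a sequence $E=(E_T)$ of non-negative measurable functions of forecasts and losses $(G_1,L_1,\dots,G_T,L_T)$. It must satisfy $\E[E_T]\le1$ for every loss process when $G_t=F_t$ for all $t$.
\end{definition}

Against a blind backtest, the bank chooses predictable forecasts $G_t\in\M$ such that $r_t=\rho(G_t)$ is a capital process. Let $V^E_T(\lambda)$ be the supremum of $\lambda D_T(r)-\E[\log E_T]$ over these choices. We set $\E[\log E_T]=\infty$ if the positive part is not integrable. We say that \emph{ignorance is free} for $\rho$ if, for all $\lambda\in(0,1)$ and $\varepsilon>0$, some blind backtest satisfies
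$$V_T^E(\lambda)\le\Vom_T(\lambda)+\varepsilon\quad\text{for all loss processes and all }T.$$

In this section, $c>0$ and $\M$ is the set of distributions on $[c,\infty)$ with finite mean. A risk measure is \emph{mixture concave} if it is concave on the convex set $\M$. It is \emph{cash additive} if $\rho(L+m)=\rho(L)+m$ for $m\ge0$, and \emph{monotone} if it increases in the usual stochastic order. Let $W_1$ be the Wasserstein distance of order one.

\begin{theorem}\label{th:char}
Let $\rho:\M\to[c,\infty)$ be a risk measure.
\begin{enumerate}[(i)]
\item If $\rho$ is mixture concave and upper semicontinuous in $W_1$, then ignorance is free.
\item Suppose that $\rho$ is cash additive and not mixture concave. Then there are $\delta>0$, a loss process and a constant forecast with $D_T(r)=\delta T$ and $\E[E_T]\le1$ for every blind backtest and all $T$. If $\rho$ is also lower semicontinuous in total variation, then ignorance is not free.
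\end{enumerate}
In particular, if $\rho$ is monotone, cash additive and continuous in $W_1$, then ignorance is free if and only if $\rho$ is mixture concave.
\end{theorem}

For the risk measures in the last statement there is no intermediate case. Either the blind regulator comes arbitrarily close to the omniscient one, or she can miss a persistent understatement altogether.

\begin{example}[VaR]
The lower quantile $\VaR_p$ is cash additive and lower semicontinuous in total variation. It is not mixture concave, since $\VaR_p(p\delta_c+q\delta_b)=c$ for all $b>c$, where $\delta_x$ is the point mass at $x$. A bank that learns in advance which point mass applies can always report the mixture. It then understates by $q\log(b/c)$ per day on average and leaves no evidence. In this respect ES is better suited to backtesting than VaR.
\end{example}

\section{Understatement measured in money}\label{sec:money}

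Suppose now that the bank minimizes its expected total capital plus $\kappa$ times the evidence, where $\kappa>0$ is an amount of money. Let $\rho$ be ES with floor $0$. In this section we allow $\rho_t=0$, capital processes are non-negative and integrable, and reports satisfy $0\le z_t\le r_t$. Consider
$$N_T^\kappa=\prod_{t=1}^T\frac{\kappa+(L_t-z_t)_+/q}{\kappa+r_t-z_t}.$$
This is a supermartingale under the null hypothesis. For $z_t<r_t$, its factors are \eqref{eq:wwz} with $\lambda_t=(r_t-z_t)/(\kappa+r_t-z_t)$. Against the omniscient regulator, the bank's minimal cost is
$$C_T(\kappa)=\inf_{(Q,r)}\Big\{\sum_{t=1}^T\E[r_t]+\kappa\,\KL_T(P\|Q)\Big\}.$$

\begin{theorem}\label{th:money}
Let $\rho$ be ES at level $p$ with floor $0$.
\begin{enumerate}[(i)]
\item If $\rho_t\le B$ for all $t$, where $B<p\kappa$ is a constant, then every reporting strategy satisfies
$$\sum_{t=1}^T\E[r_t]+\kappa\,\E[\log N_T^\kappa]\ge C_T(p\kappa-B).$$
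\item Let $p\ge1/2$ and $a>p$. For every sufficiently large $\kappa$, there are a $\{0,1\}$-valued loss process and a constant forecast such that, for every blind backtest and all $T$,
$$\sum_{t=1}^T\E[r_t]+\kappa\,\E[\log E_T]<C_T(a\kappa).$$
\end{enumerate}
\end{theorem}

Thus one unit of model-free evidence disciplines the bank at least as much as $p-B/\kappa$ units of omniscient evidence. No blind backtest improves on the limiting constant $p$.

\section{Concluding remarks}

For ES, with understatement measured on the logarithmic scale, neither the true model nor the bank's model improves the regulator's guarantee against a strategic bank. The test \eqref{eq:mix} needs no estimation. It is also unchanged by reordering the days, and raising an ES forecast never increases it.

The test does not dominate data-driven bets on every data set, since these can exploit patterns that a strategic bank would avoid. In practice one can average $\overline M$ with the GREM e-process, which retains the guarantees of both at a cost of $\log2$. We have not studied the empirical performance of this combination. It also remains open how closely a blind regulator can match the omniscient rejection probability at a fixed level and a fixed horizon, uniformly over strategic banks.

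\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}

\begin{center}\Large\textbf{E-companion}\end{center}

\section{Omitted proofs}

We use the following bound. For every disclosure strategy,
\begin{equation}\label{eq:chain}
\KL_T(P\|Q)\ge\sum_{t=1}^T\E[\KL(F_t\|G_t)].
\end{equation}
Indeed, the divergence on $\F_t$ is at least that on $\F_{t-1}\vee\sigma(L_t)$. By the chain rule, the latter equals $\KL_{t-1}(P\|Q)+\E[\KL(F_t\|G_t)]$.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Fix $F\in\M_1$. For each $z\ge c$, Lemma \ref{lem:one} applies to $Y=S(\cdot,z)\ge z$. It gives a minimizer $r(z)$ of $f(\cdot,z;F)$ and a distribution $G$ with
\begin{equation}\label{eq:rz}
r(z)=\int S(x,z)\dd G(x)\ge z,\qquad f(r(z),z;F)=\lambda\log r(z)+\KL(F\|G).
\end{equation}
Jensen's inequality gives $f(\rho(F),\phi(F);F)\le\lambda\log\rho(F)$. By \eqref{eq:rz}, any $z$ with $f(r(z),z;F)\le\lambda\log\rho(F)$ satisfies $c\le z\le r(z)\le\rho(F)$. Hence the infimum of $f$ equals its infimum over the compact square $[c,\rho(F)]^2$.

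The function $f$ is continuous in $(r,z)$ and measurable in $F$. The measurable maximum theorem \citep[Theorem 18.19]{AB06} therefore gives a measurable minimizer, which satisfies the stated inequalities. Since $0\le\log(\rho_t/r_t^*)\le\log(\rho_t/c)$, the process $r^*$ is a capital process. The payoff of any reporting strategy is
$$\sum_{t=1}^T\E\left[\lambda\log\rho_t-f(r_t,z_t;F_t)\right],$$
and $(r^*,z^*)$ maximizes each integrand.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:frontier}]
Extend the definition of $\Vom_T(\lambda)$ to $\lambda\in[0,1]$. A lottery cannot increase the supremum of a linear payoff, so
\begin{equation}\label{eq:conj}
\Vom_T(\lambda)=\sup_{d\in\R}\{\lambda d-K_T(d)\}.
\end{equation}
In particular, $\Vom_T$ is convex and $\Vom_T(0)=0$. Put $d=D_T(r)$, and let $\mu\in[0,1]$ be a subgradient of $K_T$ at $d$. Then $K_T(d)=\mu d-\Vom_T(\mu)$.

If $\mu=0$, then $K_T(d)=0$, and the claim follows from \eqref{eq:cover} and $M_T^0=1$. If $\mu>0$, take $s\in(0,1)$. Theorem \ref{th:main} and convexity give
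$$\E[\log M_T^{s\mu}]\ge s\mu d-\Vom_T(s\mu)\ge s\left(\mu d-\Vom_T(\mu)\right)=sK_T(d).$$
Apply \eqref{eq:cover} and let $s\uparrow1$.

For the last statement, choose $\beta<\lambda<1$ with $\beta>0$ such that $A=\{P(L_1>0\mid\F_0)\le\beta\}$ has positive probability. On $A$, let the bank report $(r_1,z_1)=(\varepsilon\rho_1,0)$ with $\varepsilon\in(0,1)$. Let all other reports be truthful; they contribute non-negative amounts to the payoff. On $A$ we have $e_1\le1$ if $L_1\le0$, and $e_1\le\varepsilon^{-1}(1+L_1/(q\rho_1))$ otherwise. Since $\E[(L_1)_+\mid\F_0]\le\rho_1$, Jensen's inequality shows that the payoff is at least
$$P(A)\left((\lambda-\beta)\log(1/\varepsilon)-\log(1+1/q)\right).$$
Hence $\Vom_T(\lambda)=\Vmf_T(\lambda)=\infty$.

Suppose that, at some $d_0$, the function $K_T$ were infinite or had a subgradient of at least $\lambda$. Then $\lambda d-K_T(d)\le\lambda d_0$ for all $d$, contradicting \eqref{eq:conj}. So $K_T$ is finite on $\R$, and it has a subgradient in $[0,\lambda)$ at every point.
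\end{proof}

\begin{proof}[Proof of Theorem \ref{th:time}]
(i) For a reporting strategy $(r,z)$, let $\ell_t=f(r_t,z_t;F_t)-\lambda\log r_t$ be the conditional mean of $\log e_t$. Write
$$\log e_t=\log(1-\lambda+\lambda z_t/r_t)+\eta_t.$$
The first term is predictable. Since $S(L_t,z_t)\ge z_t\ge c$,
$$0\le\eta_t\le\log\frac{S(L_t,z_t)}{z_t}\le\log X_t,\qquad\text{where}\quad X_t=1+\frac{(L_t-c)_+}{qc}.$$
We have $\E[X_t\mid\F_{t-1}]\le1+(\rho_t-c)/(qc)\le\rho_t/(qc)$. Thus $\eta_t$ is integrable. As $(1+\log x)^2$ is concave and increasing on $[1,\infty)$,
$$\E[\eta_t^2\mid\F_{t-1}]\le\left(1+\log\frac{\rho_t}{qc}\right)^2.$$
Averages of martingale differences $d_t$ tend to zero almost surely if $\sum_tt^{-2}\E[d_t^2\mid\F_{t-1}]<\infty$ almost surely \citep[Theorem 2.18]{HH80}. Therefore
\begin{equation}\label{eq:lln}
\log M_t^\lambda(r,z)=\sum_{s=1}^t\ell_s+o(t)\quad\text{almost surely}.
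\end{equation}
The same holds for the equilibrium bank, whose quantities we mark with a star. Since it minimizes $f$, we have $\ell_s\ge\ell_s^*+\lambda(u_s-u_s^*)$. Summing and using \eqref{eq:cover} proves (i).

(ii) The variables $b_t=|\log\rho_t|$ are identically distributed and integrable. Hence $b_t\le t$ eventually, almost surely, and $\sum_tt^{-2}\E[b_t^2\mathbf 1_{\{b_t\le t\}}]<\infty$. So the condition in (i) holds.

Both $u_t^*$ and $\ell_t^*$ are fixed measurable functions of $F_t$. By the proof of Proposition \ref{prop:exist}, $\ell_t^*$ is the divergence in \eqref{eq:rz}, and
$$0\le\ell_t^*\le\lambda u_t^*\le\lambda\log(\rho_t/c).$$
The ergodic theorem and \eqref{eq:lln} give the two limits, with $\delta=\E[u_1^*]<\infty$ and $k=\E[\ell_1^*]\le\lambda\delta$. If $k=0$, then $e_1^*=1$ almost surely. This gives $L_1\le S(L_1,z_1^*)=r_1^*\le\rho_1$ almost surely, which is excluded. Hence $k,\delta>0$.

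On the event in (a), part (i) gives $\liminf_t(\log\overline M_t)/t\ge k$, and (a) follows. For (b), put $n=\lfloor(1-\varepsilon)\log(1/\alpha)/k\rfloor$ and $x=(1-\varepsilon/2)\log(1/\alpha)$. A change of measure on $\F_n$ gives
$$P(\sigma_\alpha\le n)\le\exp(x)\,Q_n^*(\sigma_\alpha\le n)+P(\log M_n^*>x)\le\alpha^{\varepsilon/2}+P(\log M_n^*>x).$$
The last probability tends to zero, because $x/n$ converges to a limit larger than $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
Fix $r>z\ge c$ with $z>0$. Put $\theta=\lambda(1-z/r)\in(0,\lambda)$ and $e(x)=1-\lambda+\lambda S(x,z)/r$. For $y>r$ we have $e(z)=1-\theta<1<e(y)$. Let $\pi\in(0,1)$ solve
$$\frac{1-\pi}{e(z)}+\frac\pi{e(y)}=1,$$
and let $F=(1-\pi)\delta_z+\pi\delta_y$. By Lemma \ref{lem:one}, $r$ minimizes $f(\cdot,z;F)$. As $y\to\infty$, we have $\pi\to\theta$ and $f(r,z;F)=\pi\log y+O(1)$. Fix $y$ so large that $f(r,z;F)<\lambda\log y$.

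We claim that $f(r',z';F)\ge f(r,z;F)$ for all reports $(r',z')$. For $z'\le z$, this holds because $S(\cdot,z')\ge S(\cdot,z)$ on $\{z,y\}$. For $z'\ge y$, we have $S(\cdot,z')=z'$ on $\{z,y\}$, and concavity of the logarithm gives $f(r',z';F)\ge\lambda\log z'\ge\lambda\log y$. For $z'\in[z,y]$, both $S(z,z')$ and $S(y,z')$ are affine in $z'$. So $f(r',\cdot;F)$ is concave on this interval and is smallest at an endpoint. This proves the claim.

Thus $(r,z)$ is a best response, and Theorem \ref{th:main} gives
$$\Vom_1(\lambda)=\lambda\log(\rho(F)/r)-\int\log e\dd F.$$
Let $\tilde e=1-h(r,z)+h(r,z)e_p^{\ES}(\cdot,r,z)$. The assumption says that $\int\log(\tilde e/e)\dd F\ge0$. On the other hand, $\mathrm dG=\mathrm dF/e$ satisfies $\int S(x,z)\dd G(x)=r$, so $\int(\tilde e/e)\dd F=\int\tilde e\dd G=1$. Strict concavity of the logarithm forces $\tilde e=e$ on $\{z,y\}$. Evaluating at $z$ gives $h(r,z)=\theta$.
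\end{proof}

\begin{proof}[Proof of Theorem \ref{th:char}]
(i) Pair the signed measures on $[c,\infty)$ that have a finite first absolute moment with the continuous functions of at most linear growth. In the resulting weak topology, $\M$ is closed and convex, and its relative topology is that of $W_1$. By the Fenchel--Moreau theorem, $\rho$ is the infimum of its continuous affine majorants. On $\M$, each of these has the form $F\mapsto\int S\dd F$ for a continuous $S$ of at most linear growth, and $S(x)\ge\rho(\delta_x)\ge c$.

The open sets $\{(F,y):\int S\dd F<y\}$ cover $\{(F,y):\rho(F)<y\}$, which is a separable metric space. Countably many of them suffice. So there are functions $S_n$ with
$$\rho(F)=\inf_{n\ge1}\int S_n\dd F,\qquad F\in\M.$$
Given a forecast $G_t$, let $n_t$ be the first $n$ with $\int S_n\dd G_t\le\rho(G_t)\exp(\varepsilon2^{-t})$. Put $\tilde r_t=\int S_{n_t}\dd G_t$ and
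$$E_T=\prod_{t=1}^T\left(1-\lambda+\lambda S_{n_t}(L_t)/\tilde r_t\right).$$
Under truthful forecasts this is a martingale, so it is a blind backtest. The proof of $\Vom_T\ge\Vmf_T$ in Theorem \ref{th:main} uses only the inequality $\rho(G)\le\int S(x,z)\dd G(x)$, and does not use $\phi$. It applies with $S(x,n)=S_n(x)$ and gives
$$\lambda D_T(\tilde r)-\E[\log E_T]\le\Vom_T(\lambda).$$
Since $r_t=\rho(G_t)$ satisfies $D_T(r)\le D_T(\tilde r)+\varepsilon$, ignorance is free.

(ii) There are $H_0,H_1\in\M$ and $w\in(0,1)$ such that $H=(1-w)H_0+wH_1$ has $\rho(H)<(1-w)\rho(H_0)+w\rho(H_1)$. Shift the three distributions by $m\ge0$. After the shift, consider
$$\delta=(1-w)\log\rho(H_0)+w\log\rho(H_1)-\log\rho(H).$$
By cash additivity, $m\delta$ converges to the positive gap in the preceding inequality as $m\to\infty$. Fix a shift with $\delta>0$.

Let $(\xi_t,L_t)$ be iid, where $\xi_t$ is Bernoulli with mean $w$ and $L_t$ has law $H_{\xi_t}$ given $\xi_t$. Let $\F_t=\sigma(\xi_1,\dots,\xi_{t+1},L_1,\dots,L_t)$, so that $F_t=H_{\xi_t}$. The constant forecast $H$ has understatement $\delta T$. The forecasts and losses have the same joint law as those of a truthful bank that faces iid losses from $H$ in their natural filtration. Hence $\E[E_T]\le1$ for every blind backtest, and $V^E_T(\lambda)\ge\lambda\delta T$.

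By \eqref{eq:chain}, $\Vom_T(\lambda)\le T\max_iv_i(\lambda)$, where
$$v_i(\lambda)=\sup_{G\in\M}\left\{\lambda\log\frac{\rho(H_i)}{\rho(G)}-\KL(H_i\|G)\right\}\ge0.$$
Only distributions with $\KL(H_i\|G)\le\lambda\log(\rho(H_i)/c)$ matter in this supremum. By Pinsker's inequality, they converge uniformly to $H_i$ in total variation as $\lambda\downarrow0$. Lower semicontinuity gives $v_i(\lambda)=o(\lambda)$. For small $\lambda$ we obtain $V_T^E(\lambda)-\Vom_T(\lambda)\ge\lambda\delta T/2$ for all $E$ and $T$. So ignorance is not free.

For the final statement, it remains to show that monotonicity and continuity in $W_1$ imply lower semicontinuity in total variation. For $b>c$, let $F^b$ be the law of $L\wedge b$ when $L$ has law $F$. If $G_n\to F$ in total variation, then $G_n^b\to F^b$ in $W_1$. Hence $\liminf_n\rho(G_n)\ge\rho(F^b)$, and $\rho(F^b)\to\rho(F)$ as $b\to\infty$.
\end{proof}

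\begin{proof}[Proof of Theorem \ref{th:money}]
(i) Put $a=p-B/\kappa\in(0,1)$. For $F$ with $\rho(F)\le B$, define
$$J(z;F)=z+\kappa\int\log\left(1+\frac{(x-z)_+}{q\kappa}\right)\mathrm dF(x),\qquad z\ge0.$$
Since $\kappa\log(1+(r_t-z_t)/\kappa)\le r_t-z_t$, the left-hand side in (i) is at least $\sum_t\E[\min_zJ(z;F_t)]$. We have $J(z;F)\ge z$ and $J(\phi(F);F)\le\rho(F)\le B$. So $J$ has a minimizer $z\in[0,B]$, which can be chosen measurably in $F$ as in Proposition \ref{prop:exist}.

For this $z$, put $Y(x)=(x-z)_+/q$. The right derivative of $J$ at $z$ is non-negative, which means that $\int_{\{Y>0\}}\kappa/(\kappa+Y)\dd F\le q$. Therefore
$$F(Y>0)\le q+\int\frac Y{\kappa+Y}\dd F\le q+\int\log(1+Y/\kappa)\dd F\le q+B/\kappa=1-a.$$
In particular, $F(Y=0)\ge a$. There is thus a unique $d\in[0,a\kappa)$ for which
$$\mathrm dG=\frac{a\kappa}{a\kappa-d+Y}\dd F$$
is a probability measure. This $d$ is measurable in $F$, and the density is at most $1/a$. From $\int(a\kappa-d+Y)\dd G=a\kappa$ we get $\int Y\dd G=d$, and hence $\rho(G)\le z+d$.

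Define
$$\Delta=\kappa\log\frac{\kappa+Y}\kappa-a\kappa\log\frac{a\kappa-d+Y}{a\kappa}.$$
On $\{Y=0\}$ we have $\Delta=-a\kappa\log(1-d/(a\kappa))\ge d+d^2/(2a\kappa)$. On $\{Y>0\}$ we use the identity
$$\frac{\kappa+Y}\kappa=a\,\frac{a\kappa-d+Y}{a\kappa}+(1-a)\left(1+\frac d{(1-a)\kappa}\right).$$
By concavity of the logarithm,
$$\Delta\ge(1-a)\kappa\log\left(1+\frac d{(1-a)\kappa}\right)\ge d-\frac{d^2}{2(1-a)\kappa}.$$
Consequently,
$$\int\Delta\dd F\ge d+\frac{d^2}{2\kappa}\left(\frac{F(Y=0)}a-\frac{F(Y>0)}{1-a}\right)\ge d.$$
This says that $z+d+a\kappa\,\KL(F\|G)\le J(z;F)$. Apply the construction to each $F_t$, take $z+d\le B$ as the capital, and form $Q$ by \eqref{eq:paste}. We obtain $C_T(a\kappa)\le\sum_t\E[\min_zJ(z;F_t)]$, which proves (i).

(ii) Let $\kl(x,y)$ be the divergence between Bernoulli laws with means $x$ and $y$, and put $\eta=1/(q\kappa)$. Use the loss process in the proof of Theorem \ref{th:char}(ii), with $H_0=\delta_0$ and $H_1$ Bernoulli with mean $q$. The observed losses are iid Bernoulli with mean $wq$.

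Against a blind backtest, let the bank forecast the Bernoulli law with mean $g=wq/(1+\eta)$. Its ES is $g/q$. Each $E_T$ has mean at most one under iid losses from this law, so $\E[\log E_T]\le T\kl(wq,g)$ by \eqref{eq:gibbs}. The daily cost is thus at most $g/q+\kappa\,\kl(wq,g)$, and
\begin{equation}\label{eq:blind}
\lim_{w\downarrow0}\frac{g/q+\kappa\,\kl(wq,g)}w=\frac{\log(1+\eta)}\eta\le1-\frac\eta2+\frac{\eta^2}3.
\end{equation}

Against the omniscient regulator, take any $G\in\M_1$ and put $y=G(\{1\})$. Then $\rho(G)\ge\min(y/q,1)$ and $\KL(H_1\|G)\ge\kl(q,y)$. For $y\le q\le1/2$,
$$\kl(q,y)=\int_y^q\frac{q-s}{s(1-s)}\dd s\ge\frac{(q-y)^2}{2pq}.$$
Minimizing over $y$ gives $\rho(G)+a\kappa\,\KL(H_1\|G)\ge1-p\eta/(2a)$. Days with $\xi_t=0$ have non-negative cost. By \eqref{eq:chain},
\begin{equation}\label{eq:omni}
C_T(a\kappa)\ge Tw\left(1-\frac{p\eta}{2a}\right).
\end{equation}
Since $a>p$, we have $\eta/3<(1-p/a)/2$ for all large $\kappa$. For such $\kappa$ and sufficiently small $w$, the claim follows from \eqref{eq:blind} and \eqref{eq:omni}.
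\end{proof}

\end{document}
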